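# BRIDGE OR GAP? A VACANCY-BASED PROOF OF THE MANIFOLD SEPARATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether a nearest-neighbor graph links samples from two manifolds depends on the ratio of their offset to the fill distance of the sample. We give a short proof of this threshold theorem, the main result of *One Cluster or Two? A Manifold-Based Approach*. Earlier proofs bound the fill distance from above with a covering and from below with a packing. We replace both constructions by one random variable, the mass that the sample leaves uncovered. Its mean gives one bound and its variance gives the other. Two binomial counts then finish the proof. The argument uses no differential geometry and no probabilistic inequality beyond those of Markov and Chebyshev. It treats the union and mutual graphs together, and recovers or improves the published constants.

## 1 INTRODUCTION

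A single edge can merge two clusters in a neighborhood graph. The paper *One Cluster or Two? A Manifold-Based Approach*, cited below as [OCT], describes when such an edge, or *bridge*, occurs. Its Theorem 3.3 compares the offset $\Delta$ between two manifolds with the largest sampling gap $h_{\max}$. With high probability, the $k$-nearest-neighbor ($k$NN) graph has no bridge when $\Delta/h_{\max}>\overline C$, and has one when $\Delta/h_{\max}<\underline C$.

The difficulty lies in $h_{\max}$, a supremum over a continuum that must be bounded on both sides. We ask an easier question: *how much mass lies farther than $r$ from the sample?* This quantity, the *vacancy*, is an integral. Its first two moments involve only one or two balls at a time, and they determine the scale of $h_{\max}$. This leads to three contributions.

1. **One variable for both fill-distance bounds.** Lemma A.1 replaces the covering, the packing, and the analysis of many dependent occupancy events.

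2. **A short, complete proof.** The offset is not random, so each half of the theorem splits into two deterministic cases. Either its premise is unlikely or its conclusion is likely, and each case takes one estimate (Appendices A.1–A.4).

3. **A stronger statement.** Theorem 3.2 needs no smoothness, reach or connectedness. It covers the mutual graph, and its bridging bound stays informative as $\Delta\to0$.

## 2 BACKGROUND

*Earlier proofs of the threshold.* The proof in [OCT] combines a covering, a packing, two Chernoff estimates and a pair of intrinsic caps. Its packing step has a gap. In its Lemma A.1, the probability that all packed balls are occupied is bounded by a multiple of $n_i/\log(n_i/\delta)$, which diverges. Kinger et al. (2026, Theorem 2) give a later version for the mutual graph. The proof outlined in their Section 3.1, the closest we know, again uses covering, packing and Chernoff bounds.

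*Fill distance of a random sample.* The scale $(\log n/n)^{1/d}$ is well known. Niyogi et al. (2008) obtain the upper bound by covering. Under two-sided mass bounds, Reznikov & Saff (2015) prove both directions using maximal separated sets and inclusion–exclusion. Penrose (2021) gives general lower bounds through packing numbers. We use none of these results.

*Vacancy.* Computing the moments of a random set's measure by Fubini's theorem goes back to Robbins (1944). The mean and variance of the vacancy, and their use in proving non-coverage, are classical (Hall, 1984; 1988; Kahane, 1985). Enlarging the sets to turn a near-covering into a covering is familiar from Rogers (1957). Our contribution is to observe that these ideas supply all the fill-distance control the theorem needs, with its constants intact.

*Bridges in neighborhood graphs.* Excluding bridges by counting same-component neighbors is standard (Brito et al., 1997; Maier et al., 2009). To produce a bridge we use the two caps of [OCT]. The closest observed pair and the union bound over samples come from Kinger et al. (2026). We carry out both counts directly, the first by Chernoff's device with a fixed parameter.

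## 3 GEOMETRIC SEPARATION CRITERION

Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^D$ be disjoint compact sets at distance $\Delta$, carrying Borel probability measures $\mu_1,\mu_2$. Write $\mathbb B(x,r)$ for the closed Euclidean ball. We assume that, for some $d\ge1$, $0<\underline c\le\overline c$ and $r_*>0$,

$$
\underline c\,r^d\le\mu_i(\mathbb B(x,r))\le\overline c\,r^d\qquad(x\in\mathcal M_i,\ 0<r\le r_*).\tag{1}
$$

The manifolds of [OCT], with their normalized surface measures, are a special case.

*Sampling.* Let $S_i$ consist of $n_i$ draws from $\mu_i$, all draws being independent. Put $n=n_1+n_2$ and $m=\min\{n_1,n_2\}$.

**Definition 3.1** (Fill distance and vacancy). Set

$$
h_i=\sup_{x\in\mathcal M_i}\operatorname{dist}(x,S_i),\qquad h_{\max}=\max\{h_1,h_2\},\qquad V_i(r)=\mu_i\{x:\operatorname{dist}(x,S_i)>r\}.
$$

*Graph construction.* Fix $\delta,\varepsilon\in(0,1)$, $A\ge3/\varepsilon^2$ and $a\in(0,1/8)$. Put

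$$
\ell=\log\frac{4n}{\delta},\qquad L=\log\frac m\delta,\qquad R=\frac\ell L,\qquad B=1+2a,\qquad k=\lceil A\ell\rceil .
$$

Each sample ranks the others by distance, breaking ties by index, and lists the first $k$. The *union* graph joins two samples if either lists the other. The *mutual* graph joins them if both do. Let $G$ be either graph, and set $\nu=m$ in the union case and $\nu=\max\{n_1,n_2\}$ in the mutual case. A *bridge* is an edge of $G$ between $S_1$ and $S_2$.

### 3.1 THE THRESHOLD THEOREM

Let $\lambda$ be the largest number in $(0,L/2]\cap(0,m)$ such that

$$
2^d\,\frac{\lambda}{m}\Big(1-\frac\lambda m\Big)^{-m}\le\frac\delta4.\tag{2}
$$

At $\lambda=L/2$ the left side is asymptotic to $2^{d-1}L/\sqrt{m\delta}$ as $m\to\infty$. Hence **$\lambda=L/2$ for all $m\ge m_0(d,\delta)$**, and (2) serves only to cover smaller samples as well.

Define four deterministic lengths $h_-,h_+,\Delta_-,\Delta_+$ by

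$$
m\overline c\,h_-^d=\lambda,\qquad m\underline c\,(h_+/2)^d=L,\qquad \nu\overline c\,(B\Delta_-)^d=\frac{A\ell}4,\qquad m\underline c\,\Delta_+^d=\frac{2A\ell}{1-\varepsilon}.\tag{3}
$$

**Theorem 3.2** (Separation threshold). *Assume (1) and $\max\{h_+,\Delta_+\}\le r_*$. Let*

$$
\overline C=\frac{\Delta_+}{h_-}=\Big(\frac L\lambda\cdot\frac{2AR\,\overline c}{(1-\varepsilon)\,\underline c}\Big)^{1/d},\qquad
\underline C=\frac{\Delta_-}{h_+}=\Big(\frac m\nu\cdot\frac{AR\,\underline c}{2^{d+2}\,\overline c\,B^d}\Big)^{1/d}.
$$

*Then:*

*(i) $\Pr\big(\Delta/h_{\max}>\overline C\text{ and }G\text{ has a bridge}\big)\le\delta/4$.*

*(ii) $\Pr\big(\Delta/h_{\max}<\underline C\text{ and }G\text{ has no bridge}\big)\le2\delta/L+\eta$, where*

$$
\eta=2\exp\big(-\underline c\,a^d\,m\max\{\Delta,\Delta_-\}^d\big)+e^{-\gamma k},\qquad\gamma=\log\frac4e-\frac1A>\frac1{20}.
$$

*Remark 3.3* (Recovering Theorem 3.3 of [OCT]). Take the union graph and $m\ge m_0(d,\delta)$.

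- **Constants.** Our $\underline C$ is exactly that of [OCT, Remark A.6]. Our $\overline C$ has the factor $L/\lambda=2$ where theirs has $2^d$, so it is no larger. Since $R\ge1$ and $B<5/4$, both thresholds can be chosen independently of $n_1,n_2,\delta,a$ whenever $R$ is bounded.

- **Probabilities.** The hypothesis forces $L>3$ (Appendix A.1), so $\delta/4+2\delta/L<\delta$. Thus both implications hold with probability at least $1-\delta$, up to the extra tail $\eta$ in (ii). This is the form of [OCT, Theorem A.5]. Replacing $\max\{\Delta,\Delta_-\}$ by $\Delta$ and $\gamma$ by $1/20$ only increases $\eta$, and gives the tail stated there. The assumption $B\Delta\le r_*$ is not needed.

- **Sample size.** Large samples and $h_+\le r_*$ are assumed in [OCT, Lemma A.1]. Up to the rounding of $k$, our $\Delta_+$ is the radius bound in [OCT, Lemma A.2], whose proof tacitly applies (1) at that scale.

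The headline statement in [OCT] omits the sample-size conditions and the dependence on $R$, although its remarks and proof use them. Appendix A.5 shows that the statement is false without them.

*Remark 3.4* (The mutual graph). Kinger et al. (2026) have $6$ in place of $L/\lambda$. They have $1/4$ in place of $m/\nu$, assuming $\nu\le2m$. Their $\delta$-terms are $3\delta/8$ and $\delta/4$, and their $\gamma$ is the same. Theorem 3.2 therefore gives their conclusions too, once $m\ge\max\{m_0,e^8\}$.

**Proof sketch.** A hole of radius $2r$ forces $V_i(r)\ge\underline c\,r^d$, while $h_i\le r$ forces $V_i(r)=0$. Markov's inequality controls the first event and Chebyshev's the second, which places $h_{\max}$ between $h_-$ and $h_+$. Counting neighbors shows that a bridge is unlikely if $\Delta>\Delta_+$ and likely if $\Delta\le\Delta_-$. The thresholds are the quotients of these lengths. Appendices A.1–A.4 give the complete proof.

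## 4 DISCUSSION

The proof keeps the natural plan of comparing both the fill distance and the graph with deterministic scales. The saving is in how that plan is carried out. No net is built and no covering or packing number is estimated. Intrinsic balls never appear. The only fact needed about dependence between holes is $1-p-q\le(1-p)(1-q)$. Apart from (1) and compactness, the only geometric input is the triangle inequality, so the proof works in any metric space.

**Limitations.** We do not close the gap between $\underline C$ and $\overline C$, and we do not treat the noisy extension or the algorithm of [OCT]. Chebyshev's inequality also gives a generous $m_0$, of order $\delta^{-3}$ up to logarithms for fixed $d$. The optional Remark A.4 lowers this to order $\delta^{-1}$.

## 5 CONCLUSION

The separation threshold follows from the mean and variance of the uncovered mass, together with two binomial counts. The mass bounds (1) are all that it needs from the manifold hypothesis.

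## REFERENCES

[OCT] *One Cluster or Two? A Manifold-Based Approach.* Manuscript.

M. R. Brito, E. L. Chávez, A. J. Quiroz, and J. E. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. *Statistics & Probability Letters*, 35, 1997.

S. Ghosh and L. Goldstein. Concentration of measures via size biased couplings. arXiv:0906.3886, 2009.

P. Hall. Mean and variance of vacancy for distribution of $k$-dimensional spheres within $k$-dimensional space. *Journal of Applied Probability*, 21, 1984.

P. Hall. *Introduction to the Theory of Coverage Processes.* Wiley, 1988.

S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1, 1990.

J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

S. Kinger, L. Dyballa, and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

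M. Maier, M. Hein, and U. von Luxburg. Optimal construction of $k$-nearest neighbor graphs for identifying noisy clusters. *Theoretical Computer Science*, 410, 2009.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39, 2008.

M. D. Penrose. Random Euclidean coverage from within. arXiv:2101.06306, 2021.

A. Reznikov and E. B. Saff. The covering radius of randomly distributed points on a manifold. arXiv:1504.03029, 2015.

H. E. Robbins. On the measure of a random set. *Annals of Mathematical Statistics*, 15, 1944.

C. A. Rogers. A note on coverings. *Mathematika*, 4, 1957.

## A APPENDIX

### A.1 SCALES AND NOTATION

By (3), $2h_-\le h_+$ and $B\Delta_-\le\Delta_+$, so (1) applies at every radius used below. Also $\underline c\,\Delta_+^d\le1$ by (1), whence $m>2A\ell>6\log(8m)$. This gives $k<m$ and $m>27$, so $L>3$.

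The *companions* of a sample are the other samples from its own component.

### A.2 BOTH FILL-DISTANCE BOUNDS FROM THE VACANCY

**Lemma A.1** (Two moments). *Let $0<2r\le r_*$. Then*

$$
\Pr(h_i>2r)\le\frac{e^{-n_i\underline c\,r^d}}{\underline c\,r^d},\qquad\text{and, if }\overline c\,r^d<1,\qquad\Pr(h_i\le r)\le\frac{\overline c\,(2r)^d}{(1-\overline c\,r^d)^{n_i}}.
$$

*Proof.* For $x\in\mathcal M_i$, let $p_x=\mu_i(\mathbb B(x,r))$, and let $I_x$ indicate that $\mathbb B(x,r)$ misses $S_i$. Then $V=V_i(r)=\int I_x\,d\mu_i(x)$, and by Fubini's theorem

$$
\mathbb EV=\int(1-p_x)^{n_i}\,d\mu_i(x).
$$

*Mean.* If $h_i>2r$, some $x\in\mathcal M_i$ is farther than $2r$ from $S_i$. Every point of $\mathbb B(x,r)$ is then farther than $r$ from $S_i$, so $V\ge\underline c\,r^d$. Since $\mathbb EV\le e^{-n_i\underline c\,r^d}$, Markov's inequality gives the first bound.

*Variance.* If $\|x-y\|>2r$, the two balls are disjoint, so

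$$
\mathbb E[I_xI_y]=(1-p_x-p_y)^{n_i}\le(1-p_x)^{n_i}(1-p_y)^{n_i}=\mathbb EI_x\,\mathbb EI_y .
$$

For fixed $x$, the remaining $y$ have mass at most $b=\overline c\,(2r)^d$, and for them $\operatorname{Cov}(I_x,I_y)\le\mathbb EI_x$. Integrating over $y$ and $x$ gives $\operatorname{Var}V\le b\,\mathbb EV$. If $h_i\le r$ then $V=0$, so Chebyshev's inequality gives

$$
\Pr(h_i\le r)\le\frac{\operatorname{Var}V}{(\mathbb EV)^2}\le\frac b{\mathbb EV}\le\frac{b}{(1-\overline c\,r^d)^{n_i}}.\qquad\square
$$

Apply the first bound to both components with $r=h_+/2$. Apply the second to a component with $n_i=m$, with $r=h_-$. By (2) and (3),

$$
\Pr(h_{\max}>h_+)\le\frac{2e^{-L}}{L/m}=\frac{2\delta}L,\qquad\Pr(h_{\max}\le h_-)\le\frac\delta4.\tag{4}
$$

### A.3 BRIDGES AT A FIXED OFFSET

**Proposition A.2** (Large offset). *If $\Delta>\Delta_+$, then $\Pr(G\text{ has a bridge})\le\delta/4$.*

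*Proof.* A sample with at least $k$ companions within distance $\Delta_+$ lists only companions. Given the position of a sample in $S_i$, the number $N$ of such companions is $\mathrm{Bin}(n_i-1,q)$ with $q\ge\underline c\,\Delta_+^d$. Markov's inequality gives

$$
\Pr(N\le k-1)\le2^{k-1}\,\mathbb E\,2^{-N}=2^{k-1}(1-q/2)^{n_i-1}\le2^ke^{-mq/2}.
$$

Now $2^k\le2e^{A\ell}$, and $mq/2\ge A\ell/(1-\varepsilon)\ge A\ell+3\ell$ because $A\varepsilon\ge3$. Summing over the samples bounds the probability of a bridge by $2ne^{-3\ell}\le\delta/4$. $\square$

**Proposition A.3** (Small offset). *If $\Delta\le\Delta_-$, then $\Pr(G\text{ has no bridge})\le\eta$.*

*Proof.* Choose $z_i\in\mathcal M_i$ with $\|z_1-z_2\|=\Delta$. Except with probability $2\exp(-\underline c\,a^dm\Delta_-^d)$, each $S_i$ meets $\mathbb B(z_i,a\Delta_-)$. A closest pair $(x_1,x_2)\in S_1\times S_2$ then satisfies $\|x_1-x_2\|\le B\Delta_-$. If there are several closest pairs, take one with the least index sum.

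Call a sample *crowded* if it has at least $k$ companions within distance $B\Delta_-$. Only companions of $x_1$ can precede $x_2$ in its ranking, so $x_1$ lists $x_2$ unless $x_1$ is crowded. The same holds with the roles exchanged.

If $n_i\le\nu$, a union bound over $k$-sets of companions shows that a given sample of $S_i$ is crowded with probability at most

$$
\binom{n_i-1}{k}\big(\overline c\,(B\Delta_-)^d\big)^k\le\frac{(k/4)^k}{k!}\le\Big(\frac e4\Big)^k.
$$

There are $n\le e^{k/A}$ samples in all. So, except with probability $e^{-\gamma k}$, no component with $n_i\le\nu$ contains a crowded sample. This covers at least one of $x_1,x_2$ for the union graph, and both for the mutual graph. In either case $\{x_1,x_2\}$ is a bridge. $\square$

### A.4 PROOF OF THEOREM 3.2

*(i)* If $\Delta>\Delta_+$, apply Proposition A.2. Otherwise, $\Delta/h_{\max}>\Delta_+/h_-$ forces $h_{\max}<h_-$. By (4), this has probability at most $\delta/4$.

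*(ii)* If $\Delta\le\Delta_-$, apply Proposition A.3. Otherwise, $\Delta/h_{\max}<\Delta_-/h_+$ forces $h_{\max}>h_+$. By (4), this has probability at most $2\delta/L$. $\square$

### A.5 ON THE SAMPLE-SIZE CONDITIONS

This subsection is not used in the proof. It shows, for the union graph, that the qualifications in Remark 3.3 cannot be dropped.

*A scale condition is needed.* If $m\le k<n$, a sample in the smaller component has fewer than $k$ companions. There is then a bridge however large $\Delta$ is.

*The dependence on $R$ and a large sample are needed.* Take two unit circles in the plane at offset $\Delta=m^{-3/4}$. They satisfy (1) with $d=1$, $\underline c=1/\pi$, $\overline c=1/3$ and $r_*=1$. Fix $A,\varepsilon,a$, and let $m\to\infty$ in either of two settings:

- $n_1=m$, $n_2=\lceil e^{\sqrt m}\rceil$ and $\delta=1/2$;
- $n_1=n_2=m$ and $\delta=e^{-\sqrt m}$, so that $R\to1$.

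In both, $\ell\sim\sqrt m$, so $\Delta_\pm\asymp m^{-1/2}$ and $h_+\to0$. By Proposition A.3, a bridge exists with probability tending to one. Yet Lemma A.1 with $r=m^{-7/8}$ gives $\Delta/h_{\max}\ge m^{1/8}/2$ with probability tending to one. The first setting rules out an upper threshold depending only on $d,\underline c,\overline c,A,\varepsilon$. The second shows that the $R$-dependent threshold of [OCT] requires $m$ to be large in terms of $\delta$.

*Remark A.4* (A smaller $m_0$). The right side of (2) can be raised to $1/\log(4/\delta)$, by the method of Janson (1990); see also Ghosh & Goldstein (2009).

In the notation of Lemma A.1, fix $x$. Redraw each sample lying in $\mathbb B(x,r)$ from $\mu_i$ conditioned to avoid that ball. The result has the law of $S_i$ given $I_x=1$. Only points of $\mathbb B(x,2r)$ can become uncovered, so $V$ rises by at most $b$. Hence $\psi(t)=\mathbb Ee^{-tV}$ satisfies, for $t\ge0$,

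$$
-\psi'(t)=\int\mathbb EI_x\;\mathbb E\big[e^{-tV}\mid I_x=1\big]\,d\mu_i(x)\ge e^{-tb}\,\psi(t)\,\mathbb EV.
$$

Dividing by $\psi$ and integrating over $[0,\infty)$ gives $\Pr(V=0)\le e^{-\mathbb EV/b}$. With the modified (2), this is at most $\delta/4$ when $r=h_-$ and $n_i=m$. So (4) still holds, and the rest of the proof is unchanged.
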